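# Compressed Measurements over Finite Fields at Bounded Column Weight: The Optimal Order and the Critical Field Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $K$-sparse signal of length $N$ over $\mathbb F_q$ is sampled by a matrix with a fixed number $d$ of nonzero entries per column. We determine the number of measurements needed for exact recovery, up to a constant factor, uniformly in the field size and the sparsity. The necessary condition holds for every matrix and every decoder, and random matrices with $L_0$ recovery attain it. The answer can exceed the counting bound by a power of $N$. It passes through infinitely many phases as the field grows, and becomes linear in $K$ at $q^{d-2}\approx N/K$. When a nonzero entry of the signal carries an integer number $s\le d-2$ of field symbols of information, we also find the optimal constant.

## I. Introduction

Compressed sensing (CS), developed by Candès and Tao [1] and Donoho [2], recovers a sparse signal from a small number of linear measurements. Over a finite field the same task appears in the collection of quantized sensor data, in syndrome decoding and in set reconciliation. Two costs matter in these applications. One is the number $M$ of measurements. The other is the column weight of the sensing matrix, which is the number of measurements that must be updated when one entry of the signal changes.

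Draper and Malekpour [3] obtained error exponents for uniform random matrices over finite fields. Tan et al. [4] showed that sparse random matrices can match dense ones in rank minimization. Seong and Lee [5] varied both the density of the matrix and the size of the field. They evaluated a union bound and observed that sparse matrices fall behind only for "ultra" sparse signals. Li et al. [6] treated noisy measurements.

Less is known at bounded column weight. Over very large alphabets, verification decoding [7] and invertible Bloom lookup tables [8] use $O(K)$ measurements. Necessary conditions for sparse matrices have mainly come from the entropy of the measurement vector, as in Gallager [9], Sason and Urbanke [10] and, over the reals, Wang et al. [11]. The closest results for small alphabets concern group testing with bounded column weight [12] and planted hypergraph matchings [13]. Recovery of all sparse signals at once is a different problem, governed by short linear dependencies [14], [15].

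In this paper, we aim to settle the order of $M$ at bounded column weight for all fields. With $R=(q-1)(N-K)/K$, we show that

$$
M\asymp K\,\sup_{j\ge1}\ \min\left\{K^{\frac1{j-1}},\ R^{\frac1{j(d-1)+1}}(q-1)^{-\frac1j}\right\}
\tag{1}
$$

is necessary and sufficient. The term $j=1$ is the usual counting bound. The other terms come from rare clusters of $j$ signal entries that share measurements. These clusters can be a vanishing fraction of the signal and still decide whether it is recovered. One consequence is a precise meaning for the ultra-sparse region of [5]: on the polynomial scale, it is the region $K/N<q^{-(d-2)}$.

## II. Compressed Sampling over Finite Fields

Fix an integer $d\ge2$, and let $1\le K\le N/2$. Let $\mathcal L_k$ denote the set of vectors in $\mathbb F_q^N$ with exactly $k$ nonzero entries. The signal $\mathbf x$ is uniform on $\mathcal L_K$, and the decoder receives $\mathbf y=\mathbf A\mathbf x$ with $\mathbf A\in\mathbb F_q^{M\times N}$. We write

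$$
Q=q-1,\qquad \rho=\frac{N-K}{K},\qquad R=\rho Q,\qquad \lambda=\frac KM,\qquad v_j=j(d-1)+1,
$$

$$
\Psi=\sup_{j\ge1}\ \min\left\{K^{1/(j-1)},\ R^{1/v_j}Q^{-1/j}\right\},
\tag{2}
$$

where $K^{1/0}=\infty$. The terms in (2) tend to 1 as $j\to\infty$, and $v_j\ge\max\{j,d\}$. Hence

$$
1\le\Psi\le\rho^{1/d}.
\tag{3}
$$

For a set $S$ of columns, $\Gamma(S)$ denotes the set of rows in which some column of $S$ is nonzero.

The sufficient conditions use the *regular random matrix*. Its columns are independent. Each has a uniformly chosen support of $d$ rows, filled with independent uniform nonzero values. The error event is

$$
\mathcal E=\{\exists\,\bar{\mathbf x}\ne\mathbf x:\ \|\bar{\mathbf x}\|_0\le K,\ \mathbf A\bar{\mathbf x}=\mathbf A\mathbf x\},
$$

and $L_0$ minimization returns $\mathbf x$ outside $\mathcal E$.

The necessary conditions cover every matrix with at most $dN$ nonzero entries. For these, $P_c$ denotes the probability of correct recovery by an arbitrary decoder. By averaging, it suffices to consider deterministic matrices and decoders.

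## III. Sparse Sensing Matrices over Arbitrary Fields

In this section, we derive a sufficient and a necessary condition that agree up to a constant factor. Fix $0<\varepsilon<1$. All constants depend only on $d$ and $\varepsilon$.

### A. Regular random matrices

Fix $\mathbf x\in\mathcal L_K$ and let $M\ge\max\{K,d\}$. As in [5], we group the difference vectors $\mathbf z=\mathbf x-\bar{\mathbf x}$ by weight. We also record the number of rows they touch.

Let $S$ and $T$ be the parts of the support of $\mathbf z$ inside and outside the support of $\mathbf x$, with $|S|=n$ and $|T|=u$. Since $\|\bar{\mathbf x}\|_0\le K$, the vector $\bar{\mathbf x}$ vanishes on at least $u$ positions of $S$. Thus $u\le n$ and $n\ge1$. Given $S$ and $T$, there are at most $2^nQ^{n-u}Q^u$ choices of $\mathbf z$. Using $n^u/u!\le e^n$, the number of difference vectors with given $(n,u)$ is at most

$$
\binom Kn\binom{N-K}{u}2^nQ^n\le(2e^2)^n\,(K/n)^{n+u}\rho^uQ^n .
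\tag{4}
$$

For any $t$ fixed columns,

$$
\Pr\{|\Gamma|=V\}\le\binom MV(V/M)^{td}\le e^V(V/M)^{td-V}.
\tag{5}
$$

Put $V=|\Gamma(S\cup T)|$. If $\mathbf A\mathbf z=0$, each of these rows is touched at least twice, so $V\le(n+u)d/2\le nd$. Given the supports of the columns, all $V$ row sums vanish with probability at most $Q^{-V}$.

Let $\mathcal G$ be an event on which every $n$-subset $S$ of the support of $\mathbf x$ has $|\Gamma(S)|\ge v(n)$, for a deterministic function $v$. For each $n$ there are at most $(4d)^n$ pairs $(u,V)$. With $C_0=8e^{d+2}d^{2d+1}$, (4) and (5) give

$$
\Pr\{\mathcal E\}\le\Pr\{\mathcal G^c\}+\sum_{n=1}^KC_0^{\,n}\max f(n,u,V),
\tag{6}
$$

where

$$
f(n,u,V)=\rho^uQ^{n-V}(K/n)^{n+u}(n/M)^{(n+u)d-V},
\tag{7}
$$

and the maximum is over $0\le u\le n$ and $v(n)\le V\le(n+u)d/2$.

Now suppose that $M\ge CK\Psi$ for a large constant $C$.

*The event $\mathcal G$.* Consider the bipartite incidence graph between the rows and the $K$ columns in the support of $\mathbf x$. Its expected number of cycles is at most

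$$
\sum_{\ell\ge2}K^\ell M^\ell(d/M)^{2\ell}=\sum_{\ell\ge2}(d^2\lambda)^\ell\le\varepsilon/3 .
$$

Call a set of $j$ of these columns a *$j$-cluster* if it is connected through shared rows. Two columns share a row with probability at most $d^2/M$. Summing over spanning trees, the expected number of $j$-clusters is at most

$$
\binom Kj j^{j-2}(d^2/M)^{j-1}\le K\lambda^{j-1}(ed^2)^j .
$$

Put $D=4ed^2/\varepsilon$. Let $\mathcal G$ be the event that the graph has no cycle and has at most $K\lambda^{j-1}D^j$ $j$-clusters for every $j$. Markov's inequality gives $\Pr\{\mathcal G^c\}\le2\varepsilon/3$.

On $\mathcal G$, a $j$-cluster touches exactly $v_j$ rows. If an $n$-set $S$ has $a_j$ connected components of size $j$, then $|\Gamma(S)|=\sum_ja_jv_j$ and

$$
\sum_jja_j=n,\qquad a_j\le K\lambda^{j-1}D^j .
\tag{8}
$$

We take $v(n)$ to be the minimum of $\sum_ja_jv_j$ over nonnegative integers satisfying (8). Note that $v(n)\ge(d-1)n\ge nd/2$.

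The function $\log f$ is affine in $(u,V)$, and the feasible region is a triangle. One vertex is $(n,v(n))$, and the other two lie on the line $V=(n+u)d/2$.

*The two vertices on the line.* Here $n\le K$ and $V\ge n+u$ give $f\le\rho^uQ^{n-V}\lambda^V$. Along the line, this bound is largest at $u=0$ or $u=n$. Hence

$$
f\le\max\{\lambda,\ R(\lambda/Q)^d\}^n\le C^{-n},
\tag{9}
$$

where we used $\Psi\ge1$ and the term $j=1$ of (2).

*The remaining vertex.* Let $(a_j)$ attain $v(n)$. The products below run over those $j$ with $a_j\ge1$. The identities $2jd-v_j-2j=v_j-2$ and $2jd-v_j=jv_j-(j-1)(v_j-2)$ give

$$
f(n,n,v(n))=\prod_j\left[R^j\left(\frac{\lambda^j}{Q}\right)^{v_j}\right]^{a_j}\ \prod_j\left(\frac{n}{K\lambda^{j-1}}\right)^{(v_j-2)a_j}.
\tag{10}
$$

If $j\ge2$ and $a_j\ge1$, then (8) gives $C\Psi\le1/\lambda\le D^2K^{1/(j-1)}$. For $C>D^2$ this means $K^{1/(j-1)}>\Psi$, so (2) forces $R^{1/v_j}Q^{-1/j}\le\Psi$. The last inequality also holds for $j=1$. Each bracket in (10) is therefore at most $C^{-jv_j}\le C^{-j^2}$.

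By (8) and $0\le v_j-2\le dj$, the second product in (10) is at most $\prod_j(D^jn/a_j)^{dja_j}$. The inequality $w\le e^w$ gives $n/a_j\le4^j\exp\{n/(j2^ja_j)\}$. So this product is at most

$$
e^{dn}\prod_j(4D)^{dj^2a_j}\le\prod_j(4eD)^{dj^2a_j}.
$$

For $C\ge(4eD)^d$ we obtain

$$
f(n,n,v(n))\le\left((4eD)^d/C\right)^n .
\tag{11}
$$

By (9) and (11), the sum in (6) is at most $\varepsilon/3$ when $C$ is large. We have proved the following.

**Proposition 1** (*Sufficient Condition*). There is a constant $C(d,\varepsilon)$ such that, for all $q$ and $K\le N/2$, the regular random matrix with $M\ge CK\Psi$ rows has $\Pr\{\mathcal E\}\le\varepsilon$.

### B. Arbitrary matrices

We first count the recoverable signals that contain a poorly spread subset. The idea of revealing the rest of the signal is familiar from genie-aided converses [16].

Let $\mathcal B(n,v)$ be the event that the support of $\mathbf x$ contains a set $S$ with $|S|=n$ and $|\Gamma(S)|\le v$. For each such $\mathbf x$, fix one $S$, and let $\mathbf x_S$ be the restriction of $\mathbf x$ to $S$. The pair $(\mathbf x-\mathbf x_S,\ \mathbf A\mathbf x_S)$ determines $\mathbf y$, so distinct correctly recovered signals give distinct pairs. Also, $|\mathcal L_k|/|\mathcal L_{k-1}|\ge R$ for $k\le K$. Therefore

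$$
\Pr\{\text{correct recovery and }\mathcal B(n,v)\}\le R^{-n}\,\mathrm{Vol}(v),
\tag{12}
$$

where $\mathrm{Vol}(v)$ is the number of vectors in $\mathbb F_q^M$ of weight at most $v$. For $0<\tau\le1$ we have $\mathrm{Vol}(v)\le\tau^{-v}(1+Q\tau)^M$. For $n\le M$, the choice $\tau=n/(MQ)$ gives

$$
\mathrm{Vol}(v)\le e^n(MQ/n)^v .
\tag{13}
$$

Next, we show that no design can avoid such subsets. Let $c_1$ be a small constant, let $K\ge K_0$ for a large constant $K_0\ge d$, and suppose that $M\le c_1K\Psi/2$.

If $c_1\Psi<1$, then $M\le K/2$. Since $|\mathcal L_K|\ge(2Q)^K\ge q^K$, we get $P_c\le q^{-K/2}\le\varepsilon$.

Otherwise, append zero rows so that $M=\lfloor c_1K\Psi\rfloor\ge K$. Choose $j$ whose term in (2) is at least $\Psi/2$. Then

$$
1/\lambda\le2c_1\min\left\{K^{1/(j-1)},\ R^{1/v_j}Q^{-1/j}\right\}.
\tag{14}
$$

*An auxiliary graph.* At least $N/(d+1)$ columns have weight at most $d$. Extend the support of each of them to a set of exactly $d$ rows, and join two of these rows by an edge. This gives a multigraph on the $M$ rows.

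Put $\delta=N/(2(d+1)M)$. By (3), $M\le c_1N$, so $\delta\ge2$. Repeatedly delete vertices of degree below $\delta$. This removes at most $\delta M$ edges. The remaining multigraph $H$ has at least $N/(2(d+1))$ edges and minimum degree at least $\delta$. By the Euler tour argument, $H$ has an orientation in which every vertex has out-degree at least $\lfloor\deg/2\rfloor\ge\delta/3$.

*Clusters in the signal.* Select each column independently with probability $p=\varepsilon K/(4N)$. More than $K$ columns are selected with probability at most $\varepsilon/4$. Outside this event, we couple the selected set to lie inside the support of $\mathbf x$.

Put $b=\varepsilon/(48(d+1))$. Each vertex of $H$ has a selected outgoing edge with probability at least $1-e^{-p\delta/3}\ge b\lambda$. The outgoing edges of different vertices are selected independently.

Call a component of the selected subgraph of $H$ *large* if it has at least $j$ edges or contains a cycle. Two parallel edges count as a cycle. Let $S$ be the set of columns in large components, and let $W=|S|$. A large component with $t$ edges has at most $t+t/j$ vertices, and each column touches at most $d-2$ further rows. Thus

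$$
|\Gamma(S)|\le(d-1+1/j)\,W=(v_j/j)\,W .
\tag{15}
$$

Start from a selected edge and follow selected outgoing edges from its head. Stop when $j$ edges have been seen or a vertex repeats. Each step examines the outgoing edges of a new vertex, so it succeeds with conditional probability at least $b\lambda$. The starting edge therefore lies in $S$ with probability at least $(b\lambda)^{j-1}$, and

$$
\mu:=\mathbb EW\ge\frac{Np}{2(d+1)}(b\lambda)^{j-1}\ge b^jK\lambda^{j-1}.
\tag{16}
$$

For $j=1$ this is at least $bK_0$. For $j\ge2$ it is at least $(b/\sqrt{2c_1})^j$, by (14). We choose $K_0$ and $c_1$ so that $\mu\ge64j^2/\varepsilon$ in all cases.

Deleting a selected edge changes $W$ only if the edge lies in $S$, and then by less than $2j$. The Efron–Stein inequality [17] gives $\operatorname{Var}W\le4j^2\mu$. Hence $\Pr\{W<\mu/2\}\le\varepsilon/4$.

*The probability of recovery.* For $n\ge\mu/2$ and small $c_1$, (14) and (16) give

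$$
\frac{MQ}{n}\le\frac{2Q}{(b\lambda)^j}\le2\left(\frac{2c_1}b\right)^jR^{j/v_j}\le\frac{4c_1}{b}R^{j/v_j}.
$$

Combining this with (12), (13) and (15),

$$
P_c\le\frac\varepsilon2+\sum_{\mu/2\le n\le K}\left[\frac eR\left(\frac{MQ}n\right)^{v_j/j}\right]^n\le\frac\varepsilon2+\sum_{n\ge1}\left(\frac{4ec_1}b\right)^n\le\varepsilon .
$$

This proves the converse.

**Proposition 2** (*Necessary Condition*). There are positive constants $c(d,\varepsilon)$ and $K_0(d,\varepsilon)$ such that the following holds for all $q$ and $K_0\le K\le N/2$. If $\mathbf A$ has at most $dN$ nonzero entries and $M\le cK\Psi$, then every decoder has $P_c\le\varepsilon$.

Propositions 1 and 2 together establish (1).

## IV. Sparse Sensing Matrices over Large Fields

In this section, we find the optimal constant. Let $K\to\infty$ and $q\to\infty$ with $K=o(N)$. The ratio $\log R/\log Q$ is asymptotically the information per nonzero entry of the signal, measured in field symbols. For an integer $1\le s\le d-2$, define

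$$
\phi(\xi)=\mathbb E\big(s-\mathrm{Bin}(d,1-\xi)\big)_+,\qquad
\psi(\xi)=\xi+(1-\xi)\ln(1-\xi),\qquad
m_{d,s}=\sup_{0<\xi<1}\frac{\phi(\xi)}{\psi(\xi)} .
\tag{17}
$$

Letting $\xi\to1$ shows that $m_{d,s}\ge s$. Fix $\eta>0$.

### A. Regular random matrices

A hypergraph is *$s$-orientable* if each edge can be assigned $s$ of its vertices with no vertex assigned twice. In that case any $n$ edges cover at least $sn$ vertices.

We use a theorem of Lelarge [18], with vertex capacity one. For $1\le s\le d-2$, there is a unique $\zeta>0$ such that, with $\xi=1-e^{-\zeta}$,

$$
c^*:=\frac{\zeta}{d\,\Pr\{\mathrm{Bin}(d-1,1-\xi)<s\}}=\frac{\psi(\xi)}{\phi(\xi)} .
$$

For $c'<c^*$, the uniform random $d$-uniform hypergraph with $M$ vertices and $\lfloor c'M\rfloor$ edges is $s$-orientable with high probability. In particular, this holds for $c'<1/m_{d,s}$. It also holds for independently drawn edges, which are distinct with high probability since $d\ge3$.

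Suppose that $M\ge(1+\eta)m_{d,s}K$. Put $c=1/((1+\eta)m_{d,s})$ and fix $c<c'<1/m_{d,s}$. We claim that for some $\beta>0$, with high probability, every subset $S$ of the support of $\mathbf x$ satisfies

$$
|\Gamma(S)|\ge(s+\beta)|S| .
\tag{18}
$$

Consider small sets first. By (5), for $n\le M/d$ the expected number of $n$-sets with $|\Gamma(S)|\le(d-3/2)n$ is at most

$$
(eM/n)^n\,nd\,e^{nd}(dn/M)^{3n/2}\le\big(C_1\sqrt{n/M}\big)^n ,
$$

where $C_1$ depends only on $d$. For a small fixed $\alpha>0$, the sum over $1\le n\le\alpha M$ tends to zero. These sets therefore satisfy (18) for every $\beta\le1/2$.

For larger sets, put $\beta=\min\{1/2,(c'-c)\alpha^d/4\}$, and add independent columns until there are $\lfloor c'M\rfloor$. Suppose that some $S$ with $|S|>\alpha M$ violates (18).

If $|\Gamma(S)|<s|S|$, the enlarged hypergraph is not $s$-orientable. Otherwise $|\Gamma(S)|\ge\alpha M$, and with high probability at least $\beta M$ new columns have their supports inside $\Gamma(S)$. Since $s(|S|+\beta M)>|\Gamma(S)|$, the enlarged hypergraph is again not $s$-orientable. Lelarge's theorem now proves the claim.

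We apply (6) with $v(n)=(s+\beta)n$. In (7) we have $(n+u)d-V\ge n+u$ and $n\le K\le M$, so $f\le R^nQ^{-V}$. Hence

$$
\Pr\{\mathcal E\}\le o(1)+\sum_{n\ge1}\left(C_0R/Q^{s+\beta}\right)^n,
$$

which gives the following.

**Proposition 3** (*Sufficient Condition*). If $\limsup\log R/\log Q\le s$ and $M\ge(1+\eta)m_{d,s}K$, then the regular random matrix has $\Pr\{\mathcal E\}\to0$.

### B. Arbitrary matrices

Let $\mathbf A$ have column supports $\Gamma_i$ of sizes $d_i$, with $\sum_id_i\le dN$. We show that the signal contains a set $S$ for which $s|S|-|\Gamma(S)|$ is large. The argument is an interpolation in the spirit of the Hamilton–Jacobi method [19]. It uses the convex-order comparison for associated variables [20], whose short proof we include.

For $t\in[0,1]$ and $\mathbf h\in[0,\infty)^M$, take independent Poisson variables $P_i$ of mean $tK/N$ for the columns, and $Y_a$ of mean $h_a$ for the rows. For a set $U$ of rows, put

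$$
g(U)=s\sum_{i:\,\Gamma_i\subseteq U}P_i+\sum_{a\in U}(Y_a-1),\qquad
F=\max_Ug(U),\qquad
\Phi(t,\mathbf h)=\mathbb EF .
$$

The function $g$ is integer-valued and supermodular, so it has a unique largest maximizer $U^*$.

*The set $U^*$ increases with every $P_i$ and $Y_a$.* Increasing these variables replaces $g$ by $g+g'$, where $g'$ is an increasing set function. Let $U'$ maximize $g+g'$. Supermodularity gives

$$
g(U^*\cup U')-g(U')\ge g(U^*)-g(U^*\cap U')\ge0 .
$$

Hence $U^*\cup U'$ also maximizes $g+g'$, as required.

*Derivatives of $\Phi$.* The derivative of an expectation with respect to a Poisson mean is the expected effect of adding one to that variable. By integrality, adding one to $Y_a$ increases $F$ by exactly $X_a=\mathbf 1\{a\in U^*\}$. Testing the set $U^*\cup\Gamma_i$ shows that adding one to $P_i$ increases $F$ by at least $(s-|\Gamma_i\setminus U^*|)_+$. Thus

$$
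\frac{\partial\Phi}{\partial h_a}=\mathbb EX_a,\qquad
\frac{\partial\Phi}{\partial t}\ge\frac KN\sum_i\mathbb E\Big(s-d_i+\sum_{a\in\Gamma_i}X_a\Big)_+ .
\tag{19}
$$

Fix $\xi\in(0,1)$, and suppose that $\mathbb EX_a\ge\xi$ for all $a$. Let $\omega$ be convex and nondecreasing, and let $Z$ be a bounded increasing function of the underlying independent variables. Increasing functions of independent variables are nonnegatively correlated, by Harris's inequality [17]. So

$$
\mathbb E\,\omega(X_a+Z)\ge\mathbb E\,\omega(Z)+\xi\,\mathbb E[\omega(Z+1)-\omega(Z)] .
$$

We may therefore replace the $X_a$ in (19), one at a time, by independent Bernoulli($\xi$) variables. The $i$-th summand is then at least $w(d_i)$, where $w(\ell)=\mathbb E(s-\mathrm{Bin}(\ell,1-\xi))_+$.

The differences $w(\ell+1)-w(\ell)=-(1-\xi)\Pr\{\mathrm{Bin}(\ell,1-\xi)<s\}$ are negative and nondecreasing in $\ell$. Hence $w$ is convex and decreasing, and $\sum_iw(d_i)\ge Nw(d)=N\phi(\xi)$. We have shown that

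$$
\frac{\partial\Phi}{\partial h_a}\ge\xi\ \text{ for all }a
\quad\Longrightarrow\quad
\frac{\partial\Phi}{\partial t}\ge K\phi(\xi).
\tag{20}
$$

*Interpolation.* Define

$$
G(t)=\min_{\mathbf h\ge0}\Big[\Phi(t,\mathbf h)-\xi\sum_ah_a\Big].
$$

The minimum is attained, since $\Phi\ge\sum_a(h_a-1)$. The function $G$ is Lipschitz, since $0\le\partial_t\Phi\le sK$.

At a minimizer $\mathbf h_t$, the hypothesis of (20) holds. Moreover, $G(t)-G(t')\ge\Phi(t,\mathbf h_t)-\Phi(t',\mathbf h_t)$ for $t'<t$. It follows that $G'(t)\ge K\phi(\xi)$ almost everywhere. At $t=0$ the rows decouple, and

$$
G(0)=M\min_{h\ge0}\,\big[h-1+e^{-h}-\xi h\big]=-M\psi(\xi).
$$

Consequently, every such matrix satisfies

$$
\Phi(1,\mathbf 0)\ge G(1)\ge K\phi(\xi)-M\psi(\xi).
\tag{21}
$$

*The probability of recovery.* If $M\le(1-\eta)m_{d,s}K$, a suitable fixed $\xi$ makes the right side of (21) at least $2\theta K$, with $\theta>0$ constant. At $(t,\mathbf h)=(1,\mathbf 0)$, the Efron–Stein inequality gives $\operatorname{Var}F\le s^2K$.

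The Poisson sample of columns has size $K+o(K)$ with high probability, and its expected number of repetitions is at most $K^2/N=o(K)$. It can therefore be coupled with the support of $\mathbf x$ so that the two differ in $o(K)$ elements with high probability. Each element changes $F$ by at most $s$.

So with high probability the support of $\mathbf x$ contains a set $S$ with $|\Gamma(S)|\le s|S|-\theta K$. From (12) and $\mathrm{Vol}(v)\le2^MQ^v$,

$$
P_c\le o(1)+2^MQ^{-\theta K}\sum_{n=1}^K(Q^s/R)^n .
$$

This tends to zero when $Q^s/R\le Q^{o(1)}$, since $M=O(K)$ and $Q\to\infty$.

**Proposition 4** (*Necessary Condition*). If $\liminf\log R/\log Q\ge s$ and $M\le(1-\eta)m_{d,s}K$, then $P_c\to0$ for every sequence of matrices with at most $dN$ nonzero entries and every decoder.

When $\log R/\log Q\to s$, Propositions 3 and 4 show that the optimal number of measurements is $(m_{d,s}+o(1))K$.

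## V. Discussions

Let $K$ be a fixed power of $N$ with exponent in $(0,1)$, and let $Q=\rho^\alpha$ with $\alpha>0$ fixed. Dense matrices then need $(1+1/\alpha+o(1))K$ measurements [5]. For sparse matrices, the second entry of the minimum in (2) equals $\rho^{E_j(\alpha)}$, where

$$
E_j(\alpha)=\frac{1+\alpha}{j(d-1)+1}-\frac\alpha j .
$$

If $\alpha(d-2)\ge1$, every $E_j$ is negative, so $\Psi=1$ and sparse sampling is within a constant factor of dense sampling. If $\alpha(d-2)<1$, some $E_j$ is positive, and every matrix with $dN$ nonzero entries loses a power of $N$. For $d\ge3$, each fixed $E_j$ is negative near $\alpha=1/(d-2)$. The decisive cluster size therefore tends to infinity as $\alpha$ increases to this value, which produces infinitely many phases. For $d=2$, no field of polynomial size allows $M=O(K)$.

Counting alone places this transition incorrectly. If each column has weight $d$, then $\mathbf y$ has at most $dK$ nonzero entries. Counting such vectors gives only the term $j=1$, which suggests a transition at $\alpha=1/(d-1)$. For example, take $d=3$ and $\alpha=1/2$. Counting permits $M=O(K)$, but $E_j=(j-1)/(2j(2j+1))$ is largest at $j=2$. The true order is $K(N/K)^{1/20}$ whenever $K\ge(N/K)^{1/20}$.

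Section IV gives the exact cost of sparsity for fields of size $(N/K)^{1/(s-1)}$ with $2\le s\le d-2$. For $q\approx N/K$ we have $s=2$, and dense matrices need about $2K$ measurements. The best matrices need about $2.63K$ at column weight four and $2.26K$ at column weight five. Unequal weights and correlated supports cannot lower these constants.

The necessary conditions do not rely on linearity. Suppose that an arbitrary encoder $\mathbf y(\cdot)$ lets entry $i$ affect only the measurements in $\Gamma_i$. Then (12) holds with $\mathbf y(\mathbf x)-\mathbf y(\mathbf x-\mathbf x_S)$ in place of $\mathbf A\mathbf x_S$, and the other steps are unchanged. Propositions 2 and 4 thus apply whenever $\sum_i|\Gamma_i|\le dN$.

## VI. Conclusions

We determined the optimal order of the number of measurements for CS over finite fields at bounded column weight, for all field sizes and all sparsities $K_0\le K\le N/2$. It is governed by unavoidable clusters of signal entries, and it becomes linear in $K$ at the field size $q^{d-2}\approx N/K$. For integer $s\le d-2$, regular random matrices also attain the optimal constant among all encoders of the same density. Two questions remain open here: the optimal constant in the other regimes, and whether a polynomial-time decoder can attain (1) in every phase.
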